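# Sharp thresholds for information criteria of non-normalized Gaussian models in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsuda, Uehara and Hyvärinen proposed the criteria NCIC and SMIC for non-normalized models and asked whether they become consistent in high dimensions, as AIC does. We answer this question for Gaussian multivariate regression with a fixed number of covariates, $d$ responses and $N$ samples, where $d/N\to\gamma\in(0,1)$. For noise contrastive estimation with an unconstrained precision parameter, the number $M$ of noise samples has a sharp threshold at $d^2$. Below it, the minimized objective functions carry no information about the true model, whatever noise density is used. Above it, we find the exact limit of the AIC-type NCIC with moment-matched Gaussian noise and construct a consistent penalty. For score matching on the responses, with spherical errors, SMIC selects the empty model at every signal strength if $\gamma\ge1-1/\sqrt2\approx0.293$, and this constant is sharp. Cross-validation lowers it to $(3-\sqrt7)/2\approx0.177$. The corresponding limit for AIC is $0.797$.

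## 1 Introduction

A non-normalized model specifies a density $p(x\mid\theta)=\widetilde p(x\mid\theta)/Z(\theta)$ through its numerator alone. Noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2012) and score matching (Hyvärinen, 2005) fit such models without evaluating $Z(\theta)$. Matsuda et al. (2019) corrected the bias of the two objective functions and obtained the information criteria NCIC and SMIC.

Their theory keeps the dimension fixed, and in that regime criteria of this type are inconsistent (see Jewson and Rossell, 2022, for SMIC). However, AIC can select variables consistently when the number of responses grows in proportion to the sample size (Fujikoshi et al., 2014; Yanagihara et al., 2015; Bai et al., 2018). Matsuda et al. close their paper by asking whether NCIC and SMIC share this property. To our knowledge, the question has remained open.

In this study, we determine how far the property extends in Gaussian regression with a fixed number of covariates. We leave the precision parameter unconstrained and use the AIC-type version of NCIC.

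* If $\limsup M/d^2<1$, NCIC selects the empty model for every noise density, even one chosen from the data. No rule based on the minimized objective functions is consistent for all true models (Theorem 1). This covers the regime $M=O(N)$ in which NCIC was derived.
* If $M/d^2\to\alpha\in(1,\infty)$ and the noise is the moment-matched Gaussian, the limit of NCIC is the value of a maximum entropy problem. A corrected penalty is then consistent for every $\gamma<1$ (Theorem 2). Thus the threshold is sharp, and the customary noise attains it.
* More noise can be harmful. With one covariate and any $\gamma$ above AIC's limit $0.797$, NCIC is consistent on an interval of values of $\alpha$. For all large $\alpha$ it overfits, as AIC does (Theorem 2).
* For spherical errors, SMIC and its cross-validated version have the sharp limits $0.293$ and $0.177$ (Theorem 3). Removing the bias completely therefore narrows the range of consistency.

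Riou-Durand and Chopin (2018) studied NCE in fixed dimension, and Lee et al. (2022) showed that Gaussian noise can be exponentially inefficient for non-Gaussian data. Our obstruction is present even for Gaussian data. It is a separability phenomenon, as in Cover (1965) and Candès and Sur (2020), and it follows quickly from an inequality of Wagner and Welzl (2001).

Most of the work lies in the converse, where we compare quadratic features with Gaussian ones. This method is due to Montanari and Saeed (2022) and, for quadratic features, Bandeira and Maillard (2023). Wen et al. (2025) showed that a low-dimensional non-Gaussian part must be retained, and related comparisons give sharp results on ellipsoid fitting (Misiakiewicz and Wen, 2026; Koehler and Sohn, 2026). We claim no novelty for the comparison principle. We prove the version we need because NCE is unregularized and its limiting loss is exponential.

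Section 2 recalls the criteria, and Section 3 gives the setting and the limit of AIC. Sections 4 and 5 treat NCIC and SMIC, respectively. Section 6 concludes.

## 2 Information criteria for non-normalized models

### 2.1 NCIC

Let $x^{(1)},\dots,x^{(N)}$ be data and $y^{(1)},\dots,y^{(M)}$ be noise samples with density $n$. NCE treats the log-normalization constant as a free parameter $c$ and minimizes
$$\hat d_{\rm NCE}=-\frac1N\sum_{t=1}^N\log\pi(x^{(t)})-\frac1N\sum_{t=1}^M\log\{1-\pi(y^{(t)})\},\qquad \pi=\frac{Np}{Np+Mn}.$$
For a model with $m$ parameters including $c$, the criterion ${\rm NCIC}_2$ of Matsuda et al. can be written as
$${\rm NCIC}=N\inf\hat d_{\rm NCE}+m-\frac{N+M}{NM}\sum\hat\pi(1-\hat\pi),\tag{1}$$
where the sum runs over all $N+M$ points. Stationarity in $c$ gives $\sum\hat\pi=N$, so the subtracted term lies in $[0,1+N/M]$. If the infimum is zero, we set this term to zero, which is its limit along every minimizing sequence.

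### 2.2 SMIC

Score matching minimizes $\sum_t\rho(x^{(t)},\theta)$, where $\rho=2\Delta\log\widetilde p+|\nabla\log\widetilde p|^2$. Let $\hat I$ and $\hat J$ be the sample means of $\nabla_\theta\rho\,\nabla_\theta\rho^\top$ and $\nabla_\theta^2\rho$ at the estimate $\hat\theta$. Let $\hat\theta^{(-t)}$ be the estimate without $x^{(t)}$. Then
$${\rm SMIC}=\sum_t\rho(x^{(t)},\hat\theta)+{\rm tr}(\hat I\hat J^{-1}),\qquad \text{SM-CV}=\sum_t\rho(x^{(t)},\hat\theta^{(-t)}).$$
The latter is exactly unbiased for $N$ times the expected discrepancy at sample size $N-1$.

## 3 AIC in high dimensions

### 3.1 Setting and assumptions

The data are i.i.d. copies of $x=(u,v)\in\mathbb R^k\times\mathbb R^d$, where
$$u\sim{\rm N}(0,\Gamma),\qquad v\mid u\sim{\rm N}(Bu,\Sigma),$$
and $\Gamma,\Sigma$ are positive definite. A candidate model is a subset $j$ of $\omega=\{1,\dots,k\}$, and we write $r=k-|j|$. The true model $j_*$ is the set of nonzero columns of $B$.

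We abbreviate "with probability tending to one" to *whp*. A criterion is *consistent* if it selects $j_*$ whp. We assume (A1) throughout, and (A2) for score matching.

* **(A1)** $k$, $\Gamma$ and $j_*$ are fixed, $d/N\to\gamma\in(0,1)$, and $B^\top\Sigma^{-1}B\to\Psi$, where $\Psi_{ii}>0$ for $i\in j_*$.
* **(A2)** The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, $d^{-1}{\rm tr}\,\Sigma^{-1}\to\kappa$, and $B^\top\Sigma^{-2}B\to\kappa\Phi$.

Put $C_j={\rm Cov}(u_{j^c}\mid u_j)^{1/2}$ and define
$$\Psi_j=C_j\Psi_{j^cj^c}C_j,\qquad\Phi_j=C_j\Phi_{j^cj^c}C_j,\qquad R_j={\rm tr}\{(I+\Psi_j)^{-1}\Phi_j\}.$$
Let $\tau(j)\in(0,\infty)^r$ list the square roots of the eigenvalues of $(\gamma I+\Psi_j)/(1-\gamma)$. Its entries are at least $\tau_0=\sqrt{\gamma/(1-\gamma)}$, and they all equal $\tau_0$ exactly when $j\supseteq j_*$.

### 3.2 Limit of AIC

Let $U$ and $V$ be the data matrices, and let $P_j$ be the projection onto the columns of $U_j$. Put $W_j=V^\top(I-P_j)V$ and $W=W_\omega$. Then $W_j=W+\Xi\Xi^\top$, where
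$$\Xi=V^\top(I-P_j)U_{j^c}\{U_{j^c}^\top(I-P_j)U_{j^c}\}^{-1/2}.$$
The following calculation is of a standard type.

**Lemma 1.** *The following limits hold in probability.*

*(a) $\Xi^\top W^{-1}\Xi\to(\gamma I+\Psi_j)/(1-\gamma)$.*

*(b) Under (A2), ${\rm tr}\,W^{-1}\to\kappa\gamma/(1-\gamma)$ and*
$$N({\rm tr}\,W^{-1}-{\rm tr}\,W_j^{-1})\to\kappa\{\gamma r+(1-\gamma)R_j\}/(1-\gamma)^2.$$

*Proof.* Write $W=\Sigma^{1/2}W_0\Sigma^{1/2}$, where $W_0$ is a standard Wishart matrix with $N-k$ degrees of freedom, independent of $\Xi$. Also $\Xi=\sqrt N B_{j^c}\hat C_j+\Sigma^{1/2}\Xi_0$, where $\Xi_0$ is standard Gaussian and $\hat C_j\to C_j$. For fixed $z\ne0$, put $g=\Sigma^{-1/2}\Xi z$. Then
$$|g|^2/N\to z^\top(\gamma I+\Psi_j)z,\qquad g^\top\Sigma^{-1}g/N\to\kappa z^\top(\gamma I+\Phi_j)z,$$
where the second limit uses (A2).

Let $e=g/|g|$. By orthogonal invariance, $NW_0^{-1}e=ae+be'$, where $e'$ is a uniform unit vector orthogonal to $e$. The Marchenko–Pastur law and the positive limit of the smallest eigenvalue of $W_0/N$ (Bai and Silverstein, 2010) give $a\to(1-\gamma)^{-1}$ and $a^2+b^2\to(1-\gamma)^{-3}$. Polarization proves (a).

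Under (A2), $e'^\top\Sigma^{-1}e'\to\kappa$ and $e^\top\Sigma^{-1}e'\to0$. Hence
$$N\Xi^\top W^{-2}\Xi\to\kappa\left\{\frac{\gamma I+\Phi_j}{(1-\gamma)^2}+\frac{\gamma(\gamma I+\Psi_j)}{(1-\gamma)^3}\right\}.$$
Substitute this into ${\rm tr}\,W^{-1}-{\rm tr}\,W_j^{-1}={\rm tr}\{(I+\Xi^\top W^{-1}\Xi)^{-1}\Xi^\top W^{-2}\Xi\}$. The limit of ${\rm tr}\,W^{-1}$ follows because, in an eigenbasis of $\Sigma$, each diagonal entry of $W_0^{-1}$ has law $1/\chi^2_{N-k-d+1}$. ∎

Since ${\rm AIC}(j)=N\log\det W_j+2d|j|$ up to a constant, we recover the known limit
$$\frac{{\rm AIC}(j)-{\rm AIC}(\omega)}{2N}\to\frac12\sum_{i=1}^r\log\{1+\tau_i(j)^2\}-\gamma r.\tag{2}$$
Let $\gamma_{\rm AIC}\approx0.797$ be the positive root of $\log(1-\gamma)+2\gamma=0$. For $\gamma<\gamma_{\rm AIC}$, AIC is consistent when the signal is strong enough. For $\gamma>\gamma_{\rm AIC}$, it selects $\omega$ whp.

## 4 NCIC in high dimensions

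Model $j$ is the Gaussian graphical model
$$\log p(x\mid K,c)=-\tfrac12x^\top Kx+c,$$
where $K$ is any symmetric matrix whose $(u_{j^c},v)$ block vanishes. It has $m_j=d(d+1)/2+k(k+1)/2+d|j|+1$ parameters. Write $\hat d_j$ for the infimum of $\hat d_{\rm NCE}$ over this model.

### 4.1 Lower bound for arbitrary noise

We use the inequality of Wagner and Welzl (2001) in the form given by Hayakawa et al. (2021, Theorem 8). If $X_1,X_2,\dots$ are i.i.d. in $\mathbb R^m$ and ${\rm P}(0\in{\rm conv}\{X_1,\dots,X_m\})=0$, then
$${\rm P}(0\in{\rm conv}\{X_1,\dots,X_M\})\le{\rm P}\{{\rm Bin}(M-1,1/2)\ge m\}.\tag{3}$$

**Theorem 1.** *Let the noise samples be conditionally i.i.d. from any density $n$ that is positive and finite at the data points. The density may depend on the data. If $m_\emptyset>N$, then*
$${\rm P}(\hat d_j>0\text{ for some }j)\le{\rm P}\{{\rm Bin}(M-1,1/2)\ge m_\emptyset-N\}.$$
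*In particular, if $\limsup M/d^2<1$, then NCIC selects $\emptyset$ whp, and no rule that uses the samples only through $(\hat d_j)_j$ is consistent for two different true models.*

*Proof.* Condition on the data. Among the functions $-x^\top Kx/2+c$ of model $\emptyset$, choose a subspace of dimension $m=m_\emptyset-N$ whose elements vanish at all data points. Let $X_t$ be the values of a basis at $y^{(t)}$.

A nonzero polynomial vanishes only on a null set, so $X_1,\dots,X_m$ are almost surely linearly independent and (3) applies. If $0\notin{\rm conv}\{X_t\}$, some function in the subspace is negative at every noise point. Add a small positive constant to it, and then multiply by a factor tending to infinity. This drives $\hat d_{\rm NCE}$ to zero in model $\emptyset$, which is contained in every candidate.

Finally, $m_\emptyset-N\sim d^2/2$, so the binomial probability tends to zero if $\limsup M/d^2<1$. In that case $(\hat d_j)_j=0$ and ${\rm NCIC}(j)=m_j$ whp, whatever $j_*$ is. ∎

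### 4.2 Moment-matched Gaussian noise

From now on, $n={\rm N}(0,S)$ with $S=N^{-1}\sum_tx^{(t)}x^{(t)\top}$. Fix $j$. We change coordinates, depending only on $S$, so that the noise becomes standard Gaussian.

Under $n$, let $a$ be the standardized $u_j$. Let $\xi$ be the standardized residual of $u_{j^c}$ on $u_j$, and let $z$ be that of $v$ on $u$. The residual of $v$ on $u_j$ is an invertible linear image of $W^{-1/2}\Xi\xi+z$. Rotate $\xi$ and $z=(\zeta,z')$, where $\zeta\in\mathbb R^r$, so that this vector becomes $(\hat\tau\xi+\zeta,z')$. Here $\hat\tau$ lists the singular values of $W^{-1/2}\Xi$ and acts coordinatewise. By Lemma 1, $\hat\tau\to\tau=\tau(j)$ in probability.

Put $b=(a,z')$ and $y=(\xi,\zeta,b)$. The functions $f=\log(p/n)$ of model $j$ form the affine space
$$\mathcal F_j=\tfrac12|\zeta|^2+\mathbb R+\{\text{quadratic forms in }(a,\xi)\}+\{\text{quadratic forms in }(\hat\tau\xi+\zeta,b)\}.\tag{4}$$
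It contains the nonpositive function
$$f_1=\tfrac12|\zeta|^2-|\hat\tau\xi|^2-|\hat\tau\xi+\zeta|^2=-\tfrac12|\zeta+2\hat\tau\xi|^2.$$

In the new coordinates, the noise, the data and $S$ are independent. We therefore condition on $S$ and treat $\hat\tau$ as a deterministic sequence converging to $\tau$.

Let $\mathcal Q$ be the space of quadratic forms in $y$ plus constants, and let $\mathcal Q_\ell$ consist of those whose form has rank at most $\ell$. Write $\|\cdot\|$ for the Gaussian $L^2$ norm and $|\cdot|$ for the Euclidean or Frobenius norm. Every nonzero $f\in\mathcal Q$ satisfies
$${\rm E}\exp\{|f|/(C\|f\|)\}\le2,\qquad\|f\|\le C\,{\rm E}|f|,\tag{5}$$
with an absolute constant $C$.

Each transformed data point is distributed as $d+k$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$. Multiplying it by an independent $(\chi_N^2/N)^{1/2}$ makes it standard Gaussian. Jensen's inequality thus gives
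$${\rm E}\,\varphi(f(x^{(t)}))\le{\rm E}\,\varphi(f(y))\qquad(f\in\mathcal Q,\ \varphi\text{ convex}).\tag{6}$$

Let $\nu=M/N$, and let $\hat{\rm E}$ denote the average over the noise samples. By moment matching, the data average of any $f\in\mathcal Q$ equals ${\rm E}f$. Therefore, with $\psi_\nu(s)=\nu\log(1+e^s/\nu)$,
$$\hat d_{\rm NCE}(f)=\log\nu+\hat{\rm E}\psi_\nu(f)-{\rm E}f+\frac1N\sum_{t=1}^N\log\{1+e^{f(x^{(t)})}/\nu\}.\tag{7}$$

For $L\ge1$, define
$$e_L(s)=\max_{0\le w\le L}(ws+w-w\log w),\qquad F_L(f)=\hat{\rm E}e_L(f)-{\rm E}f.$$
Thus $e_L$ is $e_\infty=\exp$ continued linearly beyond $\log L$. The convex conjugate of $\psi_\nu$ is $w\log w+(\nu-w)\log(1-w/\nu)$, which is at most $w\log w-w+w^2/\nu$. Hence
$$e_L-L^2/\nu\le\psi_\nu\le e_\infty\qquad(L\le\nu).\tag{8}$$

**Remark.** Requiring $K$ to be positive definite does not help with this noise when $N\le M=o(d^2/\log^2d)$. Take $j=\emptyset$, $Q(b)=(bb^\top-I)/\sqrt2$, $A=\sum_{t\le M}Q(b^{(t)})$ and $\log d\ll s\ll d/\sqrt M$. Consider
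$$f=\tfrac12|\zeta|^2-\tfrac12|\hat\tau\xi+\zeta|^2+s\{1/4-\langle A,Q(b)\rangle/d^2\}.$$
Since $|A|=O_p(\sqrt M d)$, its precision matrix is positive definite whp. Also $|Q(b^{(t)})|^2/d^2\to1/2$ uniformly. By (5) and (6), the sums of cross terms are uniformly $O_p(\sqrt Md\log d)=o_p(d^2)$. Thus whp $f\ge s/5$ on the data and $f\le-s/5$ on the noise. All the constrained infima therefore tend to zero in probability.

In the rest of this section, $M/d^2\to\alpha\in(1,\infty)$. In particular, $\nu\to\infty$.

### 4.3 A maximum entropy problem

Let $Z\sim{\rm N}(0,1)$ be independent of $(\xi,\zeta)$. For nonnegative $w=w(\xi,\zeta,Z)\in L^2$, put
$$H(w)=\tfrac12{\rm E}\{(w-1)|\zeta|^2\}-{\rm E}(w\log w),\qquad\Lambda_\alpha(w)={\rm E}(wZ)-\frac{\|w\|}{\sqrt{2\alpha}}.$$
Both functionals are concave and continuous. For $\tau\in(0,\infty)^r$, let $\mathcal M(\tau)$ be the span of $1$, $\xi_i^2$ and $(\tau_i\xi_i+\zeta_i)^2$, $i\le r$. Define
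$$D_\alpha(\tau)=\sup\{H(w):w-1\perp\mathcal M(\tau),\ \Lambda_\alpha(w)\ge0\}.\tag{9}$$
Write $D_\alpha^0$ for its value when $r=0$, and put $\Delta_\alpha(\tau)=D_\alpha(\tau)-D_\alpha^0$.

The function $w_0=\sqrt{2\pi}Z_+$ satisfies the moment constraints, and $\Lambda_\alpha(w_0)=\sqrt{\pi/2}\,(1-\alpha^{-1/2})>0$. This is where $\alpha>1$ enters.

**Lemma 2.**

*(a) Suppose $\alpha_n\to\alpha$, $w_n\ge0$, ${\rm E}\{(w_n-1)h\}\to0$ for all $h\in\mathcal M(\tau)$, and $\liminf\Lambda_{\alpha_n}(w_n)\ge0$. Then $\limsup H(w_n)\le D_\alpha(\tau)$. Also, (9) has a unique maximizer.*

*(b) The supremum is approached by feasible $w$ that have $\Lambda_\alpha(w)>0$, are bounded above and away from zero, and are invariant under each flip $(\xi_i,\zeta_i)\mapsto-(\xi_i,\zeta_i)$.*

*(c) For $r\ge1$, $\Delta_\alpha(\tau)$ is positive and nondecreasing in each $\tau_i$. It strictly exceeds $\Delta_\alpha(\tau_0\mathbf 1_r)$ if $\tau\ge\tau_0\mathbf 1_r$ and $\tau\ne\tau_0\mathbf 1_r$.*

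*(d) $\Delta_\alpha(\tau)$ is continuous in $\alpha$. It is at most $\sqrt{2\pi r(\alpha-1)}$ for $\alpha\le10/9$, and it tends to $\frac12\sum_i\log(1+\tau_i^2)$ as $\alpha\to\infty$.*

*Proof.* (a) We have ${\rm E}(wZ)\le s\,{\rm E}w+\|w\|\,\|(Z-s)_+\|$. Taking $s$ large shows that $w_n$ is bounded in $L^2$. Both $H$ and $\Lambda_\alpha$ are weakly upper semicontinuous, so passing to weak limits gives the inequality and the existence of a maximizer. Strict concavity gives uniqueness.

(b) Mix the maximizer with a small amount of $w_0$ and a smaller amount of $1$, and truncate at a high level. Since $\mathcal M(\tau)$ has a dual basis of bounded functions, a uniformly small correction restores the moment constraints. Finally, average over the flips.

(c) If $w$ is feasible, then ${\rm E}(w\mid Z)$ is feasible for $r=0$. Hence
$$-{\rm E}(w\log w)\le D_\alpha^0.\tag{10}$$
Let $w_*(Z)$ be the maximizer for $r=0$. As $|\zeta|^2\notin\mathcal M(\tau)$, there is a bounded $h(\xi,\zeta)\perp\mathcal M(\tau)$ with ${\rm E}(h|\zeta|^2)=2$. The function $w_*(1+\varepsilon h)$ satisfies the moment constraints and has $H=D_\alpha^0+\varepsilon-O(\varepsilon^2)$ and $\Lambda_\alpha\ge-O(\varepsilon^2)$. Mixing in $w_0$ with weight $O(\varepsilon^2)$ makes it feasible. Thus $\Delta_\alpha>0$.

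Given ${\rm E}w={\rm E}(w\xi_i^2)=1$, the remaining constraint for coordinate $i$ is
$${\rm E}\{(w-1)\zeta_i^2\}+2\tau_i{\rm E}(w\xi_i\zeta_i)=0.$$
Let $\tilde w$ be the reflection of $w$ in $\zeta_i$. If $\tau_i$ is increased to $\tau_i/s$ with $s\in(0,1)$, then $\{(1+s)w+(1-s)\tilde w\}/2$ is feasible for the new problem. Its value is at least $H(w)$, and is strictly larger unless $w=\tilde w$.

At $\tau=\tau_0\mathbf 1_r$, the unique maximizer is permutation invariant. By (10) and $\Delta_\alpha>0$, it has ${\rm E}\{(w-1)\zeta_i^2\}>0$ for every $i$. So ${\rm E}(w\xi_i\zeta_i)\neq0$, and $w\ne\tilde w$.

(d) Continuity follows from (a) and (b). Write a feasible $w$ as $sw_0+h$ with $h\perp w_0$, and note that $\|w_0\|^2=\pi$. Since $w\ge0$,
$$s\pi={\rm E}(ww_0)\ge\sqrt{2\pi}\,{\rm E}(wZ)\ge\sqrt{\pi/\alpha}\,\|w\|.$$
Hence $\|h\|\le s\sqrt{\pi(\alpha-1)}$. For $\alpha\le10/9$,
$$s=1-{\rm E}\{h(1-w_0/\pi)\}\le1+s\sqrt{(\pi-1)(\alpha-1)}\le1+s/2,$$
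so $s\le2$. By (10), $H(w)-D_\alpha^0\le\frac12{\rm E}\{h(|\zeta|^2-r)\}\le\sqrt{2\pi r(\alpha-1)}$.

For the last claim, define $w^\circ$ by
$$2\log w^\circ=|\zeta|^2-\sum_i\left\{\frac{(\tau_i\xi_i+\zeta_i)^2}{1+\tau_i^2}+\log(1+\tau_i^2)\right\}.$$
This is the density ratio that makes $\xi$ and $\tau\xi+\zeta$ independent while preserving their marginals. Under the moment constraints,
$$H(w)=\tfrac12\sum_i\log(1+\tau_i^2)-{\rm E}\{w\log(w/w^\circ)\},$$
and the last expectation is nonnegative. Conversely, approximate $w^\circ$ by a bounded function of $(\xi,\zeta)$ satisfying the moment constraints, by mixing with $1$, truncating and correcting as in (b). Its product with $1+\varepsilon\,{\rm sgn}Z$ is feasible for all large $\alpha$. Letting $\varepsilon\to0$ gives the limit of $D_\alpha(\tau)$. The case $r=0$ gives $D_\alpha^0\to0$. ∎

### 4.4 Gaussian comparison

Let $Q=(bb^\top-I)/\sqrt2$, so that $\|\langle A,Q\rangle\|=|A|$ for symmetric $A$. Let $G$ be an independent standard Gaussian element of the same space of symmetric matrices. We attach an independent copy of $G$ to every noise sample. The functions $g+\langle A,G\rangle$ with $g\in\mathcal Q$ form a space of dimension $O(M)$, on which (5) holds.

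The next bound is of the type used by Adamczak et al. (2010).

**Lemma 3.** *Fix $\delta\in(0,1]$. Whp, every $f$ in this space and every set $I$ of at most $\delta M$ noise samples satisfy*
$$\sum_{t\in I}|f_t|\le C\sqrt\delta\log(e/\delta)\,M\|f\|,$$
*where $f_t$ is the value at sample $t$ and $C$ does not depend on $\delta$.*

*Proof.* Split the space into $\lceil1/\delta\rceil$ orthogonal blocks of dimension $O(\delta M)$. For fixed $I$ and unit $f$, (5) gives ${\rm P}(\sum_I|f_t|>Cs)\le2^{|I|}e^{-s}$. Take a union bound over at most $(e/\delta)^{\delta M}$ sets and over $1/2$-nets of the unit spheres of the blocks. On each block this gives the bound $C\delta\log(e/\delta)M\|f\|$. Sum over the blocks by the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *Given a Lipschitz function $\varphi$ and $R,\varepsilon>0$, there is $\eta>0$ with the following property. Let $\ell\ge1$, and let $\mathcal T$ be a nonempty deterministic set of pairs $(g,A)$ such that*
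$$g\in\mathcal Q_\ell,\qquad\|g\|\le R,\qquad|A|\le R,\qquad\ell\|A\|_{\rm op}^2\le\eta^2.\tag{11}$$
*Let $P$ be a bounded deterministic function on $\mathcal T$. Both $\mathcal T$ and $P$ may depend on $N$. Then whp*
$$\Big|\inf_{\mathcal T}\{\hat{\rm E}\varphi(g+\langle A,Q\rangle)+P\}-\inf_{\mathcal T}\{\hat{\rm E}\varphi(g+\langle A,G\rangle)+P\}\Big|\le\varepsilon.$$

*Proof.* We make three reductions. Each changes the two values by at most $\varepsilon/10$ whp, and its constants depend only on $\varphi,R,\varepsilon$.

First, Lemma 3 with $\delta=1$ shows that the argument of $\varphi$ exceeds $s$ in absolute value on a fraction $O(R/s)$ of the samples. Lemma 3 with small $\delta$ then allows us to clip the argument at a large fixed $s$. So we may assume that $\varphi$ is bounded.

Second, divide $\mathcal T$ into $e^{O(M)}$ cells of small fixed diameter, and keep a near-minimizer of $P$ from each cell. Lemma 3 with $\delta=1$ controls the error.

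Third, replace the minimum of these finitely many values $F$ by $-(\beta M)^{-1}\log\sum e^{-\beta MF}$, with a large fixed $\beta$.

By the bounded differences inequality, it now suffices to compare expectations. Replace $Q$ by $G$ one sample at a time. Each step changes the expectation by $(\beta M)^{-1}$ times
$${\rm E}\log[\chi(g+\langle A,Q\rangle)]-{\rm E}\log[\chi(g+\langle A,G\rangle)].$$
Here $\chi=e^{-\beta\varphi}$, and $[\cdot]$ is an average over $(g,A)$ whose weights depend only on the other samples. Approximate the logarithm uniformly by a polynomial on the range of $\chi$. It remains to show, for each fixed $q$, that
$${\rm E}\prod_{i=1}^q\chi(g_i+\langle A_i,Q\rangle)-{\rm E}\prod_{i=1}^q\chi(g_i+\langle A_i,G\rangle)\to0\tag{12}$$
as $\eta\to0$, uniformly in $N$, $\ell$ and the pairs satisfying (11).

The $g_i$ depend on $b$ only through a projection $\Pi b$ of rank at most $q\ell$. Put $A_i'=(I-\Pi)A_i(I-\Pi)$. Then $|A_i-A_i'|\le2\sqrt q\,\eta$, so replacing $A_i$ by $A_i'$ changes (12) by $O(\eta)$.

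The vectors $(\langle A_i',Q\rangle)_i$ and $(\langle A_i',G\rangle)_i$ are independent of $(g_i)_i$ and have the same bounded covariance matrix. A fixed linear combination of the entries of the first has the form $\sum_l\lambda_l(z_l^2-1)$, with independent standard Gaussian $z_l$, bounded $\sum\lambda_l^2$, and $\max|\lambda_l|=O(\eta)$. Along any sequence with $\eta\to0$ and convergent covariances, the central limit theorem gives both vectors the same limit. Since $\chi$ is bounded and Lipschitz, (12) follows. ∎

We also use Gordon's (1985) inequality in the form of Thrampoulidis et al. (2015). Let $\mathbf G$ be a standard Gaussian matrix, let $\mathbf Z,\mathbf Z'$ be independent standard Gaussian vectors, and let $\psi$ be continuous. Then, for every $s$,
$${\rm P}\{\min\max(w^\top\mathbf GA+\psi)<s\}\le2\,{\rm P}\{\min\max(|A|w^\top\mathbf Z+|w|A^\top\mathbf Z'+\psi)\le s\}.\tag{13}$$
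The minimum is over one of the vectors $w,A$, possibly together with variables that enter only $\psi$. The maximum is over the other vector, and both ranges are compact.

Below, the rows of $\mathbf G$ are the copies of $G$, so $|\mathbf Z'|^2/M\to1/(2\alpha)$. We regard the entries of $\mathbf Z$ as copies of $Z$ attached to the noise samples.

### 4.5 Evaluation of the objective function

Write $D=D_\alpha(\tau)$.

**Lemma 5.** *For every $\varepsilon>0$, whp the infimum $\hat d_j$ is attained and $\hat d_j\ge\log\nu+1+D-5\varepsilon$.*

*Proof.* Take $w$ as in Lemma 2(b) with $H(w)\ge D-\varepsilon$, and put $L=\sup w+1$. Choose $0<\delta\le\min\{\inf w,\Lambda_\alpha(w)/4\}$ so that $s-s\log s$ varies by at most $\varepsilon$ on subintervals of $[0,L]$ of length $\delta$. Fix a large $R$, and take $\eta$ from Lemma 4 with $\varphi=e_L$.

*Decomposition.* Let $f\in\mathcal F_j$ with $\|f\|\le R$. It is an orthogonal sum $g_0+\langle A_0,Q\rangle$ with $g_0\in\mathcal Q_{4r}$. Order the eigenvalues $\lambda_i$ of $A_0$ by decreasing absolute value. Since $\sum\lambda_i^2\le R^2$ and the harmonic series diverges, some $i\le i_0(R,\eta,r)$ satisfies $(4r+i)\lambda_i^2\le\eta^2$.

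Move the first $i$ eigendirections into $g_0$. This gives $f=g+\langle A,Q\rangle$, where (11) holds with $\ell=4r+i$. By (4),
$${\rm E}(g\mid\xi,\zeta)\in\tfrac12|\zeta|^2+\mathbb R+\{\text{quadratic forms in }\xi\}+\{\text{quadratic forms in }\hat\tau\xi+\zeta\}.\tag{14}$$
Let $\mathcal T_\ell$ be the compact set defined by (11) and (14). Only boundedly many $\ell$ occur.

The moment constraints and flip invariance make $w-1$ orthogonal to all quadratic forms in $\xi$ and all quadratic forms in $\tau\xi+\zeta$. Hence, uniformly on $\mathcal T_\ell$,
$${\rm E}\{(w-1)g\}=\tfrac12{\rm E}\{(w-1)|\zeta|^2\}+o(1).$$

*The Gaussian problem.* Express $\hat{\rm E}e_L(g+\langle A,G\rangle)-{\rm E}g$ as a maximum over $[0,L]^M$. On the right side of (13), insert the sample values of $w'=w+\delta\,{\rm sgn}\,g$. The resulting value is at least
$$|A|\Big\{\hat{\rm E}(w'Z)-(\hat{\rm E}w'^2)^{1/2}\frac{|\mathbf Z'|}{\sqrt M}\Big\}+\hat{\rm E}(wg)-{\rm E}g+\delta\hat{\rm E}|g|+\hat{\rm E}(w'-w'\log w').$$
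Bounded subsets of $\mathcal Q_\ell$ have nets of size $e^{O(d)}=e^{o(M)}$ at every fixed precision. Bernstein's inequality and Lemma 3 therefore give uniform laws of large numbers for $wg$ and $|g|$. So the last display is uniformly at least
$$\tfrac12\Lambda_\alpha(w)|A|+\delta\,{\rm E}|g|+1+D-2\varepsilon-o_p(1).$$
By (5), the first two terms add up to at least $c_0(|A|+\|g\|)$, where $c_0>0$ does not depend on $R$.

Now apply (13) and then Lemma 4, both with $P=-{\rm E}g-c_0(|A|+\|g\|)$. We obtain, whp,
$$F_L(f)\ge1+D-4\varepsilon+c_0\|f\|\qquad(f\in\mathcal F_j,\ \|f\|\le R).\tag{15}$$

*Removing the norm bound.* We have $F_L(f_1)\le1-{\rm E}f_1$. Choose $R>\|f_1\|$ so large that the right side of (15) exceeds $2-{\rm E}f_1$ when $\|f\|=R$. By convexity along rays from $f_1$, the function $F_L$ is coercive and at least $1+D-4\varepsilon$ on all of $\mathcal F_j$. The lemma now follows from (7) and (8). ∎

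For the upper bound, a few large values of $f$ could dominate the exponential loss. We exclude this by a leave-one-out argument, in the spirit of El Karoui (2018).

**Lemma 6.** $\hat d_j\le\log\nu+1+D+o_p(1)$.

*Proof.* Let $X^\circ$ be an orthonormal basis of $\mathcal M(\hat\tau)$, chosen continuously in $\hat\tau$, and put $X=(X^\circ,Q)$. Then $f_\theta=f_1+\langle\theta,X\rangle$ belongs to $\mathcal F_j$. For fixed $\lambda>0$ and $1\le L\le\infty$, define
$$V_L=\min_\theta\{F_L(f_\theta)+\lambda|\theta|^2\},$$
and let $\theta_L$ be the minimizer. Comparison with $\theta=0$ gives
$$\hat{\rm E}e_L(f_{\theta_L})+\lambda|\theta_L|^2\le1+|\theta_L|.\tag{16}$$
Thus $|\theta_L|$ and $\hat{\rm E}e_L(f_{\theta_L})$ are bounded by deterministic constants. The same holds if one loss term is deleted or if $Q$ is replaced by $G$. In this proof, $C$ may depend on $\lambda$ but not on $L$ or $N$.

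*Step 1: truncation.* By (5) and concentration of $|b|^2$, the event
$$\mathcal E=\{d/2\le|X_t|\le d\text{ and }|\langle X_t,X_{t'}\rangle|\le d^{3/2}\text{ for all }t\ne t'\}$$
holds whp. Let $\theta_-$ minimize the objective with the first loss term deleted. Put
$$s=f_{\theta_-}(y^{(1)})_+\le|\langle\theta_-,X_1\rangle|,\qquad\theta'=\theta_--sX_1/|X_1|^2.$$
Then $f_{\theta'}(y^{(1)})\le0$. By the optimality of $\theta_L$ and $\theta_-$, the loss $e_L(f_{\theta_L}(y^{(1)}))$ is at most one plus $M$ times the increase of the deleted objective from $\theta_-$ to $\theta'$.

The linear term of this increase vanishes. Also $e_L''(z+h)\le e_L(z)e^{|h|}$ almost everywhere. So, on $\mathcal E$,
$$e_L(f_{\theta_L}(y^{(1)}))\le1+Cs^2e^{4s/\sqrt d}\Big\{1+\frac1M\sum_{t\ge2}e_L(f_{\theta_-}(y^{(t)}))\frac{\langle X_1,X_t\rangle^2}{d^2}\Big\}.$$
Condition on samples $2,\dots,M$ with $|X_t|\le d$. By (5), both $s$ and $\langle X_1,X_t\rangle/d$ are uniformly subexponential. Hölder's and Minkowski's inequalities, (16) and exchangeability give, for large $N$,
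$${\rm E}[1_{\mathcal E}\,\hat{\rm E}\{e_L(f_{\theta_L})^2\}]\le C.$$

We have $e_{2L}\le2e_L$, and the two functions $e_{2L}$ and $e_L$ agree where $e_L\le L$. Thus $e_{2L}-e_L\le e_L^2/L$, and ${\rm E}\{1_{\mathcal E}(V_{2L}-V_L)\}\le C/L$. Since $V_L\uparrow V_\infty$, summing over dyadic levels yields
$${\rm E}\{1_{\mathcal E}(V_\infty-V_L)\}\le C/L.\tag{17}$$

*Step 2: comparison.* Fix $L<\infty$, and let $V_L^G$ be the same problem with $G$ in place of $Q$. By orthogonal invariance and uniqueness, the matrix part $A$ of its minimizer has a spherically symmetric law. Its Frobenius norm is bounded, so $\|A\|_{\rm op}=O_p(d^{-1/2})$. The minimizer therefore satisfies (11) whp, with $\ell=2r+1$, a fixed $R$ and any fixed $\eta$. Lemma 4 gives $V_L\le V_L^G+o_p(1)$.

*Step 3: the Gaussian problem.* Write the loss as a maximum over $w\in[0,L]^M$, exchange minimum and maximum, and minimize over the coefficients of $X^\circ$. Restrict $A$ to $|A|\le L/\lambda$, which can only increase the value. Apply (13) to the negative of this value, with the sign of $\mathbf Z$ reversed, and optimize over $A$. It follows that any deterministic asymptotic upper bound for
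$$\max_w\left[\hat{\rm E}(wf_1+w-w\log w)-{\rm E}f_1-\frac{|\hat{\rm E}(wX^\circ)-{\rm E}X^\circ|^2+\big\{(\hat{\rm E}w^2/2\alpha)^{1/2}-\hat{\rm E}(wZ)\big\}_+^2}{4\lambda}\right]$$
is also one for $V_L^G$.

Let $\Omega_\lambda$ be the supremum of the population version of this expression over nonnegative $w\in L^2$, with $\tau$ in place of $\hat\tau$. Take a finite partition of the $(\xi,\zeta,Z)$-space on which $f_1$, $X^\circ$ and $Z$ are approximated in $L^1$ by step functions. Averaging the $w_t$ within cells changes the linear terms arbitrarily little. By Jensen's inequality, it cannot increase $\hat{\rm E}w^2$ or $\hat{\rm E}(w\log w)$. Since the cell frequencies converge, we obtain $V_L^G\le\Omega_\lambda+o_p(1)$.

The unpenalized part of the population expression is at most $1-{\rm E}f_1$, whereas $\Omega_\lambda\ge1+H(w_0)$. So near-maximizers violate the constraints of (9) by $O(\sqrt\lambda)$. Since $f_1-|\zeta|^2/2\in\mathcal M(\tau)$ in the limit, their unpenalized value is $1+H(w)+O(\sqrt\lambda)$. Lemma 2(a) gives $\limsup_{\lambda\to0}\Omega_\lambda\le1+D$.

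*Step 4: the data term.* The function $f=f_{\theta_\infty}$ has bounded norm and is independent of the transformed data. Moreover,
$$\log(1+e^f/\nu)\le\nu^{-1/2}+(f-\tfrac12\log\nu)_+.$$
By (6), the last term of (7) is $o_p(1)$. So $\hat d_j\le\log\nu+V_\infty+o_p(1)$ by (8). Combine this with (17) and Steps 2 and 3, and let $L\to\infty$ and then $\lambda\to0$. ∎

### 4.6 Consistency of NCIC

**Theorem 2.** *Assume (A1), $n={\rm N}(0,S)$ and $M/d^2\to\alpha\in(1,\infty)$. Then whp the NCE estimate exists for every $j$, and in probability*
$$\hat d_j-\log\nu\to1+D_\alpha(\tau(j)),\qquad\frac{{\rm NCIC}(j)-{\rm NCIC}(\omega)}N\to\Delta_\alpha(\tau(j))-\gamma r.\tag{18}$$

*(a) There is a sequence $\varepsilon_N\to0$, not depending on $(\Gamma,B,\Sigma)$, such that minimizing $\hat d_j-\Delta_\alpha(\tau_0\mathbf 1_r)+\varepsilon_N|j|$ is consistent.*

*(b) If $\alpha\le1+\gamma^2/(9k)$, NCIC selects $\emptyset$ whp, whatever $\Psi$ is.*

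*(c) If the limit (2) of AIC has a unique minimizer, NCIC selects it whp for all sufficiently large $\alpha$.*

*(d) Let $k=1$, $\gamma>\gamma_{\rm AIC}$ and $s_0>0$. There is an open interval of $\alpha$ on which NCIC is consistent both when $B=0$ and whenever $\Gamma\Psi\ge s_0$. For all sufficiently large $\alpha$, it is inconsistent when $B=0$.*

*Proof.* Lemmas 5 and 6 and (1) give (18).

(a) For $j\supseteq j_*$, we have $\Xi^\top W^{-1}\Xi=\Xi_0^\top W_0^{-1}\Xi_0$. By Section 4.2, the law of $\hat d_j$ is then free of $(\Gamma,B,\Sigma)$. Choose $\varepsilon_N\to0$ so slowly that, for these models, the error in the first limit of (18) is below $\varepsilon_N/3$ whp. Then $j_*$ beats its proper supersets whp. Every other model has a strictly larger limit, by Lemma 2(c).

(b) Lemma 2(d) gives $\Delta_\alpha(\tau(\emptyset))\le\gamma\sqrt{2\pi}/3<\gamma$. So the second limit in (18) is below $-\gamma(k-1)$ for $j=\emptyset$. It is at least $-\gamma(k-1)$ for every other $j$.

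(c) By Lemma 2(d), the second limit in (18) converges to (2) as $\alpha\to\infty$.

(d) The continuous function $\alpha\mapsto\Delta_\alpha(\tau_0)$ tends to $0$ as $\alpha\to1$, and to $-\frac12\log(1-\gamma)>\gamma$ as $\alpha\to\infty$. Let $\alpha_0$ be the first point where it equals $\gamma$, and put $\tau_1^2=(\gamma+s_0)/(1-\gamma)$. By Lemma 2(c) and continuity,
$$\Delta_\alpha(\tau_0)<\gamma<\Delta_\alpha(\tau_1)$$
for $\alpha$ slightly below $\alpha_0$. Monotonicity in $\tau$ and (18) give the first claim. The second follows from (c). ∎

## 5 SMIC in high dimensions

We apply score matching to the regression model $p(v\mid u)\propto\exp(-v^\top Kv/2+v^\top Au_j)$, with derivatives taken in $v$. Thus $\rho=-2\,{\rm tr}K+|Kv-Au_j|^2$.

The proofs use the covariates only through $U^\top U/N\to\Gamma$ and $\max_t(P_\omega)_{tt}\to0$. They therefore also cover $u\equiv1$, the choice between a zero and a free mean for i.i.d. Gaussian data.

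Let $e_t$ be the least squares residuals of model $j$, and put
$$a_t^j=|W_j^{-1}e_t|^2,\qquad h_t^j=(P_j)_{tt}+e_t^\top W_j^{-1}e_t.$$
Then $\sum_ta_t^j={\rm tr}\,W_j^{-1}$, and the $h_t^j$ are the leverages of the matrix $(U_j,V)$.

**Lemma 7.**
$${\rm SMIC}(j)=N^2\sum_t\Big(2h_t^j-1-\frac2N\Big)a_t^j,$$
$$\text{SM-CV}(j)=(N-1)\sum_t\Big\{\frac{N-1}{(1-h_t^j)^2}-2N-\frac2{1-h_t^j}\Big\}a_t^j.$$

*Proof.* The penalty ${\rm tr}(\hat I\hat J^{-1})$ is invariant under linear reparametrization. We may therefore write $\rho_t=-2\,{\rm tr}K+|Ke_t-A'u_j^{(t)}|^2$. The minimizer is $A'=0$ and $\hat K=NW_j^{-1}$, and $\sum_t\rho_t=-N\,{\rm tr}\hat K$ there. The Hessian is block diagonal, and the $A'$ block contributes $2\sum_t(P_j)_{tt}|\hat Ke_t|^2$ to the penalty.

In the $K$ block, the gradient is $G_t=\hat Ke_te_t^\top+e_te_t^\top\hat K-2I$, and the Hessian maps $X$ to $\hat K^{-1}X+X\hat K^{-1}$. Its inverse maps $G_t$ to $\hat Ke_te_t^\top\hat K-\hat K$. Since $\sum_tG_t=0$, this block contributes
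$$\frac1N\sum_t{\rm tr}(G_t\hat Ke_te_t^\top\hat K)=\frac2N\sum_t(e_t^\top\hat Ke_t-1)|\hat Ke_t|^2.$$
Adding these terms gives the first formula.

Next, apply the Sherman–Morrison formula to the Gram matrix of $(U_j,V)$. It gives
$${\rm tr}\hat K^{(-t)}=(N-1)\Big({\rm tr}\,W_j^{-1}+\frac{a_t^j}{1-h_t^j}\Big),\qquad\hat K^{(-t)}v^{(t)}-\hat A^{(-t)}u_j^{(t)}=\frac{(N-1)W_j^{-1}e_t}{1-h_t^j}.$$
The second formula follows. ∎

**Lemma 8.** *Assume (A1) and (A2). Let $T(j)=N^2\sum_t\varphi_N(h_t^j)a_t^j$, where $\varphi_N\to\varphi$ in $C^1$ on a neighborhood of $\gamma$. Then, in probability,*
$$\frac{(1-\gamma)^2}{\kappa N}\{T(j)-T(\omega)\}\to-\gamma\{\varphi(\gamma)+(1-\gamma)\varphi'(\gamma)\}\,r-(1-\gamma)\varphi(\gamma)R_j.$$

*Proof.* For the full model, the vectors $o_t=W^{-1/2}e_t$ are the rows of a uniform $d$-frame orthogonal to $U$, independent of $W$. Each has a uniform direction, and its squared length has the law of $\{1-(P_\omega)_{tt}\}\,{\rm Beta}(d/2,(N-k-d)/2)$. Since $\|W^{-1}\|_{\rm op}=O_p(1/N)$, concentration and a union bound give
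$$\max_t|h_t^\omega-\gamma|=o_p(1),\qquad\max_t|Na_t^\omega-{\rm tr}\,W^{-1}|=o_p(1).$$

The column space of $V$ contains a uniform $(d-k)$-dimensional subspace, obtained from response directions orthogonal to the columns of $B$. Its leverages also tend to $\gamma$ uniformly. Each $h_t^j$ lies between such a leverage and $h_t^\omega$, so $\max_t|h_t^j-\gamma|=o_p(1)$.

The $a_t^j$ form the diagonal of $Y_jY_j^\top$, where $Y_j=(I-P_j)VW_j^{-1}$. The difference $Y_j-Y_\omega$ has rank at most $2r$. Hence $Y_jY_j^\top-Y_\omega Y_\omega^\top$ has rank at most $4r$, and its operator norm is at most $\|W^{-1}\|_{\rm op}$. Therefore $N\sum_t|a_t^j-a_t^\omega|=O_p(1)$.

Now write
$$\frac{T(j)-T(\omega)}N=N\sum_t\varphi_N(h_t^j)(a_t^j-a_t^\omega)+N\sum_t\{\varphi_N(h_t^j)-\varphi_N(h_t^\omega)\}a_t^\omega.$$
The first term is $\varphi(\gamma)N({\rm tr}\,W_j^{-1}-{\rm tr}\,W^{-1})+o_p(1)$. The differences $h_t^\omega-h_t^j$ are nonnegative and sum to $r$, so the second term is $-r\varphi'(\gamma)\,{\rm tr}\,W^{-1}+o_p(1)$. Apply Lemma 1(b). ∎

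**Theorem 3.** *Assume (A1) and (A2). For each criterion $T$ below, in probability,*
$$\frac{(1-\gamma)^2}{\kappa N}\{T(j)-T(\omega)\}\to-ar+bR_j.$$

| $T$ | $a$ | $b$ | $\gamma_*$ |
|---|---|---|---|
| SMIC | $\gamma$ | $(1-\gamma)(1-2\gamma)$ | $1-1/\sqrt2$ |
| SM-CV | $\gamma\{3(1-\gamma)^{-2}-2\}$ | $(1-\gamma)\{2-(1-\gamma)^{-2}\}$ | $(3-\sqrt7)/2$ |

*Suppose also that the true $\Sigma$ is a multiple of the identity. If $\gamma\ge\gamma_*$, the criterion selects $\emptyset$ whp, whatever $\Psi$ is. If $\gamma<\gamma_*$, it is consistent when $j_*=\emptyset$ or the smallest eigenvalue of $\Psi_{j_*j_*}$ is sufficiently large.*

*Proof.* Apply Lemmas 7 and 8 with $\varphi(h)=2h-1$ and $\varphi(h)=(1-h)^{-2}-2$. In both cases $a>0$. The sign of $b-a$ is that of $1-4\gamma+2\gamma^2$ and of $1-6\gamma+2\gamma^2$, respectively. Thus $b>a$ exactly when $\gamma<\gamma_*$.

For spherical errors, $\Phi=\Psi$, and so
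$$R_j=k-{\rm tr}\big[\{I+\Psi^{1/2}{\rm Cov}(u\mid u_j)\Psi^{1/2}\}^{-1}\big].$$
The matrix $\Gamma-{\rm Cov}(u\mid u_j)$ is positive semidefinite of rank $|j|$. Hence $R_\emptyset-R_j$ is the trace of a matrix of rank at most $|j|$ with eigenvalues in $[0,1)$. If $b\le a$ and $j\ne\emptyset$, the limit for $j$ therefore exceeds that for $\emptyset$ by $a|j|-b(R_\emptyset-R_j)>0$.

As the smallest eigenvalue of $\Psi_{j_*j_*}$ grows, $R_j\to|j_*\setminus j|$. The excess of the limit for $j$ over that for $j_*$ then tends to
$$a|j\setminus j_*|+(b-a)|j_*\setminus j|,$$
which is positive for $j\ne j_*$ when $b>a$. If $j_*=\emptyset$, the excess is exactly $a|j|$. ∎

The failure comes from the bias correction and not from the score matching fit. Indeed, by Lemma 1(b),
$$N\log\frac{(N-d-|j|)^{1+\varepsilon}\,{\rm tr}\,W_j^{-1}}{(N-d-k)^{1+\varepsilon}\,{\rm tr}\,W^{-1}}\to\frac{\varepsilon r}{1-\gamma}-\frac{R_j}\gamma.$$
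Under (A1) and (A2), $R_j>0$ unless $j\supseteq j_*$. So maximizing the left side is consistent for every $\gamma<1$, provided $\varepsilon>0$ is small enough for the given signal.

## 6 Conclusion

We determined when NCIC and SMIC share the high-dimensional consistency of AIC in Gaussian regression with finitely many covariates. Selection from the unconstrained NCE objective needs two noise samples per parameter, and any larger ratio suffices with moment-matched noise and a corrected penalty. For score matching with spherical errors, the gain from one covariate stays bounded as its signal grows. The bias correction outweighs this gain once $d/N$ reaches $0.293$, or $0.177$ under cross-validation.

Several cases remain open. We have not treated the trace-based criterion ${\rm NCIC}_1$, the boundary $\alpha=1$, or score matching with derivatives in the covariates. When $K$ is constrained to be positive definite, our lower bound is proved only for moment-matched noise with $N\le M=o(d^2/\log^2d)$. It would also be interesting to know whether two noise samples per parameter suffice for the truncated Gaussian graphical model, where the proof of Theorem 1 applies unchanged.
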